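\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\zero}{\mathbf 0}

\title{\textbf{An Elementary Proof of the Oracle Threshold for\\
\(k\)-Submodular Maximization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen recently showed that exponentially many value queries are needed to beat
the ratio \(\frac{k}{2k-1}\) for monotone \(k\)-submodular maximization by any
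constant. We give a short discrete proof of this theorem. The hard function
counts the labeled elements and subtracts one piecewise linear penalty for each
wrong label. Diminishing returns follow from comparing consecutive penalties,
and the ratio \(\frac{k}{2k-1}\) follows from adding up the linear equations
that define them. The construction and its analysis use no calculus.
\end{abstract}

\section{Introduction}
Fix an integer \(k\ge2\) and a set \(V\) of \(n\) elements. An
\emph{assignment} is a vector \(\x\in\{0,1,\ldots,k\}^V\). Its support
\(\supp(\x)=\{e:\x_e\ne0\}\) consists of the elements that carry a label from
\([k]=\{1,\ldots,k\}\), and \(\zero\) is the assignment with empty support.
We write \(\x\preceq\y\) when \(\y\) agrees with \(\x\) on \(\supp(\x)\).
Two assignments \emph{conflict} at \(e\) if they give \(e\) different nonzero
labels. The assignments \(\x\sqcap\y\) and \(\x\sqcup\y\) vanish at all
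conflicts; elsewhere they are the coordinatewise minimum and maximum of \(\x\)
and \(\y\), respectively. A real function \(f\) on assignments is
\emph{monotone} if it is nondecreasing for \(\preceq\), and
\emph{\(k\)-submodular} if all \(\x,\y\) satisfy
\begin{equation}\label{eq:ksub}
 f(\x)+f(\y)\ge f(\x\sqcap\y)+f(\x\sqcup\y).
\end{equation}
Let \(\Delta_{e,\ell}f(\x)\) be the change in \(f\) when an element
\(e\notin\supp(\x)\) receives the label \(\ell\in[k]\). We call \(f\)
\emph{orthant submodular} if these marginals diminish:
\begin{equation}\label{eq:orthant}
 \Delta_{e,\ell}f(\x)\ge\Delta_{e,\ell}f(\y)
 \qquad\text{whenever }\x\preceq\y\text{ and }e\notin\supp(\y).
\end{equation}

An algorithm accesses \(f\) by asking an oracle for exact values. It is an
\(\alpha\)-approximation if the expected value of its output is at least
\(\alpha\) times the maximum \(\OPT(f)\). For nonnegative monotone
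\(k\)-submodular functions, Iwata, Tanigawa, and Yoshida~\cite{ity} placed the
best ratio attainable with polynomially many queries between \(k/(2k-1)\) and
\((k+1)/(2k)\). Chen~\cite[Theorem~1.1]{chen} showed that the first value is
the right one. We give a simpler proof of Chen's theorem.

\begin{theorem}\label{thm:main}
Let \(k\ge2\) and \(\varepsilon>0\). On ground sets of size
\(n\ge2/\varepsilon\), every randomized
\((k/(2k-1)+\varepsilon)\)-approximation algorithm for nonnegative monotone
\(k\)-submodular maximization makes at least
\[
 \frac{\varepsilon}{3}\exp\left(\frac{\varepsilon^2n}{2}\right)-1
\]
value queries in the worst case.
\end{theorem}

The bound applies a fortiori when monotonicity is not assumed. In that setting,
Aggarwal~\cite{aggarwal} obtains ratios arbitrarily close to \(k/(2k-1)\) for
\(k\ge5\).

Chen's hard function comes from a kernel of Burkholder~\cite{burkholder} with
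exponent \(2-1/k\), modified by a cutoff. It is verified by computing all first
and second derivatives in two regions, matching the gradients along the cutoff,
controlling them at the singular boundary, and integrating to recover the
discrete marginals. We replace this analysis by a direct construction. Each
wrong label incurs a penalty, and the penalties are chosen one after another,
each as large as monotonicity permits. This rule is a triangular linear system,
which we never have to solve. Subtracting consecutive equations yields the
inequality needed for orthant submodularity, and adding all the equations
yields the ratio.

\paragraph{Related work.}
The method of hiding a random partition behind a concentration bound is due to
Feige, Mirrokni, and Vondr\'ak~\cite{fmv}. It was generalized by
Vondr\'ak~\cite{vondrak} and brought to \(k\)-submodular functions
in~\cite{ity}. Our final step is this standard argument. From Chen~\cite{chen}
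we take the idea of a function that depends only on the numbers of correct and
wrong labels, and reveals information only when unusually many labels are
correct. Our function can be viewed as a discrete counterpart of Chen's. What
is new is its description as a sum of penalties and the proof that this
description allows. The step from monotonicity and~\eqref{eq:orthant}
to~\eqref{eq:ksub} is a special case of a characterization by Ward and
\v{Z}ivn\'y~\cite{wz}; we include the short argument, following~\cite{chen}.

\section{Construction and proof}
\paragraph{Overview.}
Every element has a secret correct label, chosen at random, so a guess is wrong
with probability \(p=1-1/k\). An assignment with \(m\) labels, \(w\) of them
wrong, earns \(m\) and pays the penalties \(h_0(m),\ldots,h_{w-1}(m)\).
The penalty \(h_i(m)\) is zero until \(m\) passes a threshold slightly above
\(i/p\). A typical query has \(w\approx pm\), so it already pays every nonzero
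penalty, and its value depends on \(m\) alone. The correct assignment pays
nothing. We record three properties of the penalties, deduce that the objective
is monotone and \(k\)-submodular, and then bound the number of queries.

\paragraph{The penalties.}
No ratio above \(1\) is attainable, so assume \(\varepsilon<1/2\). Put
\[
 p=1-\frac1k,\qquad N=\lceil(p-\varepsilon)n\rceil\ge1,\qquad
 t_i=n-\frac{N-i}{p}\quad(i=0,1,2,\ldots).
\]
Thus \(t_N=n\), and consecutive thresholds differ by \(1/p\in[1,2]\).
Define \(c_0,\ldots,c_{N-1}\) successively by
\begin{equation}\label{eq:system}
 \sum_{j<i}c_j+c_i(n-t_i)=1\qquad(0\le i<N),
\end{equation}
and let \(c_i=0\) for \(i\ge N\). The penalties are
\[
 h_i(m)=c_i\max\{m-t_i,0\}.
\]

\begin{lemma}\label{lem:penalties}
All \(c_i\) are nonnegative, and the following hold.
\begin{enumerate}
\item[\textup{(a)}] \(h_i(m)\le h_{i+1}(m+2)\) for all \(i\ge0\) and \(m\le n-2\).
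\item[\textup{(b)}] \(\sum_{j<i}c_j+h_i(n)\le1\) for all \(i\ge0\).
\item[\textup{(c)}] The total penalty \(S=\sum_{i<N}h_i(n)\) is at least \(N/(1+p)\).
\end{enumerate}
\end{lemma}
\begin{proof}
For \(i<N-1\), subtracting consecutive equations in~\eqref{eq:system} gives
\[
 c_{i+1}(n-t_{i+1})=c_i(n-t_i-1).
\]
Since \(0<n-t_{i+1}\le n-t_i-1\) and \(c_0=p/N\), we get
\(0<c_0\le\cdots\le c_{N-1}\). Together with \(t_{i+1}\le t_i+2\), this
proves~(a) for \(i<N-1\). For \(i\ge N-1\), the left side of~(a) is zero
because \(t_i\ge n-2\).

For \(i<N\), part~(b) is~\eqref{eq:system}. For \(i\ge N\) it reads
\(\sum_{j<N}c_j\le1\), which follows from the last equation
in~\eqref{eq:system} because \(n-t_{N-1}\ge1\).

For~(c), add the \(N\) equations and use \(N-j=p(n-t_j)\):
\[
 N=\sum_{j<N}(N-1-j)c_j+S\le p\sum_{j<N}c_j(n-t_j)+S=(1+p)S.\qedhere
\]
\end{proof}

\paragraph{The hidden functions.}
Fix a vector \(\sigma\in[k]^V\) of correct labels. For an assignment \(\x\),
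let \(m=|\supp(\x)|\), let \(w\) be the number of \(e\in\supp(\x)\) with
\(\x_e\ne\sigma_e\), and set
\begin{equation}\label{eq:hidden}
 f_\sigma(\x)=m-\sum_{i<w}h_i(m).
\end{equation}

\begin{lemma}\label{lem:valid}
For each \(\sigma\), the function \(f_\sigma\) is monotone and
\(k\)-submodular, takes values in \([0,n]\), and has \(\OPT(f_\sigma)=n\).
\end{lemma}
\begin{proof}
At an assignment with counts \((m,w)\), the marginals of a correct label and of
a wrong label are, respectively,
\begin{align*}
 u(m,w)&=1-\sum_{i<w}\bigl(h_i(m+1)-h_i(m)\bigr),\\
 v(m,w)&=u(m,w)-h_w(m+1)=u(m,w+1)-h_w(m).
\end{align*}
We use these formulas for all integers \(m,w\ge0\). The increments of \(h_i\)
lie in \([0,c_i]\), so for \(m<n\), Lemma~\ref{lem:penalties}(b) gives
\[
 u(m,w)\ge v(m,w)\ge1-\sum_{i<w}c_i-h_w(n)\ge0.
\]
Hence \(f_\sigma\) is monotone, and
\(0=f_\sigma(\zero)\le f_\sigma(\x)\le n=f_\sigma(\sigma)\) for all \(\x\).

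It is enough to prove~\eqref{eq:orthant} when \(\y\) has exactly one more
labeled element than \(\x\). The counts then move from \((m,w)\) to
\((m+1,w)\) or \((m+1,w+1)\), and \(m\le n-2\) because \(e\) remains unlabeled.
Each \(h_i\) is convex and nondecreasing. Therefore \(u\) is nonincreasing in
both arguments, and \(v\) is nonincreasing in \(m\). The one remaining
comparison follows from Lemma~\ref{lem:penalties}(a):
\[
 v(m+1,w+1)=u(m+1,w+1)-h_{w+1}(m+2)\le u(m,w+1)-h_w(m)=v(m,w).
\]

To obtain~\eqref{eq:ksub}, erase the labels of \(\x\) and \(\y\) wherever they
conflict. This leaves the right side unchanged and, by monotonicity, does not
increase the left side. The two assignments are now restrictions \(\z|_A\) and
\(\z|_B\) of \(\z=\x\sqcup\y\), and the right side is
\(f_\sigma(\z|_{A\cap B})+f_\sigma(\z|_{A\cup B})\).
By~\eqref{eq:orthant}, the set function \(T\mapsto f_\sigma(\z|_T)\) on subsets
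of \(\supp(\z)\) has diminishing returns. It is thus submodular, which
gives~\eqref{eq:ksub}.
\end{proof}

\paragraph{The query lower bound.}
To prove Theorem~\ref{thm:main}, draw \(\sigma\) uniformly from \([k]^V\).
Call an assignment \emph{typical} if its counts satisfy \(m\le t_w\). In that
case \(h_i(m)=0\) for all \(i\ge w\), so its value is
\[
 G(m)=m-\sum_{i<N}h_i(m),
\]
which does not involve \(\sigma\). By Lemma~\ref{lem:penalties}(c) and
\(1+p=(2k-1)/k\ge3/2\),
\begin{equation}\label{eq:gap}
 \frac{G(n)}{n}\le1-\frac{p-\varepsilon}{1+p}=\frac{1+\varepsilon}{1+p}
 \le\frac{k}{2k-1}+\frac{2\varepsilon}{3}.
\end{equation}
An assignment is atypical exactly when \(w<pm-(pn-N)\), and
\(pn-N\ge\varepsilon n-1\ge\varepsilon n/2\). In particular, \(\zero\) is
always typical. For a fixed \(\x\ne\zero\), the count \(w\) is a sum of \(m\)
independent Bernoulli variables of mean \(p\), and Hoeffding's
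inequality~\cite{hoeffding} states that \(\Prob[w\le pm-d]\le\exp(-2d^2/m)\)
for \(d>0\). Hence every fixed \(\x\) satisfies
\begin{equation}\label{eq:concentration}
 \Prob_\sigma[\x\text{ is atypical}]\le\exp(-\varepsilon^2n/2).
\end{equation}

Consider an algorithm whose worst-case number of queries is \(Q\). By
monotonicity, we may assume that its output labels all \(n\) elements. At the
cost of one extra query, we may also assume that it queries its output. Fix its
random bits, and simulate it for up to \(Q+1\) queries, answering each query
\(\x\) with \(G(|\supp(\x)|)\). The resulting list of queries does not depend
on \(\sigma\). By~\eqref{eq:concentration}, the probability that it contains an
atypical assignment is at most \((Q+1)\exp(-\varepsilon^2n/2)\). If it contains
none, then every simulated answer is the true value of \(f_\sigma\). The run on
\(f_\sigma\) then coincides with the simulation, and its output has value
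\(G(n)\). In all cases the output has value at most \(n\). Taking expectations
over \(\sigma\) and the random bits, and using~\eqref{eq:gap}, we find
\[
 \frac{\E[f_\sigma(\mathrm{output})]}{n}
 \le\frac{k}{2k-1}+\frac{2\varepsilon}{3}+(Q+1)\exp(-\varepsilon^2n/2).
\]
For a \((k/(2k-1)+\varepsilon)\)-approximation, Lemma~\ref{lem:valid} shows
that the left side is at least \(k/(2k-1)+\varepsilon\). Therefore
\(Q+1\ge(\varepsilon/3)\exp(\varepsilon^2n/2)\), as claimed.\qed

\paragraph{AI assistance.}
The construction, proof, and text of this note were produced by Claude, an AI
model, starting from~\cite{chen}.

\end{document}
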